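\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\QP}{\textnormal{\textsc{QP}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomized Online Fair Division with Many Agents:\\
PROP2 on Subexponential Inputs and the Limits of PROP1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive online and must be divided among \(n\) agents with
nonnegative additive valuations. The algorithm knows only \(n\), and the
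adversary is non-adaptive. Chen and Long showed that a
\(\frac{3-\sqrt5}{2}-o(1)\) approximation to proportionality up to one good
(PROP1) is achievable with high probability. For all sufficiently large
\(n\), we give a randomized algorithm with two guarantees, each holding with
probability at least \(1-\exp(-n^{1/300})\). On inputs of any length, its
final allocation is \((1-n^{-1/300})\)-PROP1. On inputs with at most
\(\exp(n^{1/300})\) goods, after every arrival, every agent reaches her
\emph{entire} proportional share by adding one outside good and an
\(n^{-1/300}\) fraction of a second one. In particular, these allocations are
exactly proportional up to two goods (PROP2). The second good cannot be
dropped: for \(n\ge10^6\), every randomized online algorithm violates PROP1
with probability at least an absolute constant on some input with \(O(n)\)
goods. We make no claim about running time.
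\end{abstract}

\section{Introduction}

An allocation among \(n\) agents is proportional if each agent receives at
least a \(1/n\) fraction of her value for all goods. Indivisibility can make
this impossible, but offline there is always an allocation in which each
agent reaches that share after adding one good held by someone else
\cite{CFS}. This property is called PROP1, and PROP\(\kappa\) allows
\(\kappa\) such goods. In \emph{online fair division} \cite{AAGW}, the
recipient of each good is chosen permanently before the next good is seen.

When only \(n\) is known, no positive approximation to PROP\(\kappa\) that is
independent of the input length can be guaranteed against an adaptive
adversary \cite{NT}. Randomization helps when the input is fixed in advance.
With failure probability \(\delta\), independent uniform allocation achieves
a PROP1 factor of \(\Theta(1/\log(n/\delta))\) \cite{Choo}, and Cohen, Teh
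and Wooldridge \cite{CTW} obtain \(\Omega(1/\log\log(n/\delta))\). The best
factor we know of for many agents is due to Chen and Long \cite{CL}. Their
Ordered Scale Quota algorithm achieves \(\frac{3-\sqrt5}{2}-o(1)\), about
\(0.382\), with probability \(1-n^{-c}\) for every fixed \(c\). They ask
whether a larger asymptotic constant is possible.

Behind this question lies a sharper one: how many outside goods does an agent
need in order to reach her whole share, with no multiplicative loss? We show
that the optimal asymptotic constant is one. We also show that, for many
agents and subexponentially many goods, the number of outside goods needed
with high probability is exactly two.

\subsection{Our Contributions}

Throughout, valuations are nonnegative and additive, the adversary is
non-adaptive, and
\[
 \varepsilon_n=n^{-1/300},\qquad \delta_n=\exp(-n^{1/300}).
\]
Let \(U_i\) be the utility of agent \(i\), let \(V_i\) be her value for all
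goods, and let \(b_i\ge b_i'\) be her two largest values for goods outside
her bundle.

\paragraph{Improved guarantees for proportionality.}
We give the \emph{Quantile-and-Pool} algorithm (\(\QP\)). For sufficiently
large \(n\) and every input with at most \(1/\delta_n\) goods, with
probability at least \(1-\delta_n\) it satisfies
\[
 U_i+b_i+\varepsilon_n b_i'\ \ge\ \frac{V_i}{n}
\]
for all agents and after all arrivals simultaneously. This is stronger than
both exact PROP2 and \((1-\varepsilon_n)\)-PROP1. On inputs of arbitrary
length, with the same probability, the final allocation satisfies this
inequality with \((1-\delta_n)V_i/n\) on the right, and it is
\((1-\varepsilon_n)\)-PROP1 (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). Like the algorithm of \cite{CL}, a variant of
\(\QP\) is exactly ex-ante envy-free and proportional. Its failure
probability is larger by at most \(n^{-1/3}\)
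(Proposition~\ref{prop:exante}).

These results are asymptotic in \(n\), and the exponents are not optimized.
We do not improve the bounds of \cite{CL,CTW} for small \(n\) or for
arbitrarily small failure probabilities, and we do not claim that \(\QP\)
runs in polynomial time.

\paragraph{Limitations for exact PROP1.}
For every \(n\ge10^6\) and every randomized online algorithm, there is an
input with \(O(n)\) goods on which the PROP1 factor is \(1-\Omega(1/n)\) with
probability at least \(10^{-8}\) (Theorem~\ref{thm:lower}). Thus, on inputs
with at most \(1/\delta_n\) goods, PROP2 is achievable with probability
tending to one as \(n\to\infty\), and PROP1 is not. Without any bound on the
number of goods, the optimal expected realized PROP1 factor is
\(1-n^{-\Theta(1)}\) (Corollary~\ref{cor:lower}).

\paragraph{Paper organization.}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:upper} describes and
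analyzes \(\QP\). Section~\ref{sec:lower} contains the impossibility result.

\subsection{Related Work}

\paragraph{Randomized online fair division.}
The closest works are \cite{CL} and \cite{CTW}. We use the realized fairness
criteria of the former and, like both, group values into geometric classes.
Besides their PROP1 bound, Cohen, Teh and Wooldridge obtain
\((1-\varepsilon)\)-PROP\(\kappa\) with
\(\kappa=O_\varepsilon(\log\log(n/\delta))\) for fixed \(\varepsilon>0\).
Both papers keep a separate account for each value class and add up the
errors of the classes. We control all of an agent's large goods in one
account, which is what brings the error down to a single good.

\paragraph{Online discrepancy.}
Alweiss, Liu and Sawhney \cite{ALS} introduced the self-balancing walk, which
controls a sum of vectors by a linear restoring drift. Our balancing rule and
feedback term adapt their idea. Teh \cite[Theorem~4.3]{Teh} uses a
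multi-agent version, essentially the balancing rule below, to keep every
agent within \(O(\log(nm/\delta))\) maximum item values of her share on \(m\)
items. For bounded values, Halpern et al.\ \cite{HPVX} derive additive envy
bounds from the optimal online discrepancy bounds of Kulkarni, Reis and
Rothvoss \cite{KRR}. These additive losses grow with \(m\).

\paragraph{Additional information.}
Deterministic algorithms achieve exact PROP1 when total values are known
\cite{NPT}, and constant PROP1 factors when maximum item values are known
\cite{DS,NT}. Our algorithm receives neither kind of information.

\section{Model and Fairness Guarantees}\label{sec:model}

\subsection{Model and realized fairness}

An input is a sequence of goods \(g_1,\dots,g_m\), forming a set \(M\). It is
chosen before the algorithm draws its randomness. When \(g_t\) arrives, the
algorithm sees \(v_i(g_t)\ge0\) for all \(i\in[n]\) and gives \(g_t\) to one
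agent. It does not know \(m\). For the resulting allocation
\((A_1,\dots,A_n)\), put \(U_i=v_i(A_i)\) and \(V_i=v_i(M)\). Let \(b_i\) and
\(b_i'\) be the largest and second largest entries of the list
\((v_i(g))_{g\in M\setminus A_i}\), padded with zeros.

The allocation is \emph{\(\alpha\)-PROP1} if \(U_i+b_i\ge\alpha V_i/n\) for
all \(i\), and \(\rho_{\mathrm{PROP1}}\) denotes the largest such
\(\alpha\in[0,1]\). It is \emph{PROP2} if \(U_i+b_i+b_i'\ge V_i/n\) for all
\(i\). Following \cite{CL}, the expected realized guarantee
\(R^{\mathcal A}_{\mathrm{PROP1}}(n)\) of an algorithm \(\mathcal A\) is the
infimum of \(\E[\rho_{\mathrm{PROP1}}]\) over all inputs with \(n\) agents.

\subsection{Conventions for probability estimates}

In Section~\ref{sec:upper}, \(n\) is sufficiently large and
\(k=\lfloor n^{1/250}\rfloor\). All implied constants are absolute, and all
norms are Euclidean. A quantity is \emph{negligible}, written \(\negl\), if
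it is at most \(e^{-\Omega(k^2)}\) uniformly over inputs. It stays negligible
after taking a square root or multiplying by a fixed power of \(n\).

A random variable \(X\) is \emph{\(K\)-concentrated} if
\(\E e^{\lambda X}\le e^{\lambda^2K^2}\) whenever \(|\lambda|\le1/K\). Then
\(\E e^{|X|/K}\le2e\), so \(\E X^2=O(K^2)\) and \(\Prb(|X|>k^2K)\) is
negligible. By Cauchy--Schwarz, the sum of two \(K\)-concentrated variables
is \(2K\)-concentrated. We repeatedly use \(e^x\le1+x+x^2\) for \(|x|\le1\).

\section{Improved Proportionality Guarantees}\label{sec:upper}

\subsection{The Quantile-and-Pool Algorithm}

\paragraph{High-level idea.}
With identical valuations, giving each good to a poorest agent keeps all
bundles within one good of each other, as in list scheduling \cite{Graham}.
Each agent imitates this rule against her own probability distribution: she
requests a good only when her utility is in a bottom quantile of that
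distribution. The requests can be served together if they leave a small
fraction of the goods unclaimed.

Writing off the unclaimed goods would cost a fraction of every share.
Instead, a few agents take an advance and are afterwards served from the
\emph{pool} of unclaimed goods. For this to work, every other agent must keep
her own bundle balanced in the valuations of the pool members. She does so by
linear feedback. The quantile rule needs its rates to be independent of its
own outcomes, so she restarts it from time to time and feeds back only the
outcomes of finished runs. A short boost before each restart prevents the
deficits of two runs from adding up.

\paragraph{Parameters.}
We use
\[
 q=k^{-6},\quad \bar h=\frac{3k^8}{n},\quad \beta=k^{-50},\quad
 B=k^{45},\quad \eta=k^{-96},\quad W=k^{95},\quad d=\eta n\ge k^{154}.
\]

\paragraph{The balancing rule.}
At step \(t\), this rule is given a probability vector \((\pi_{tj})_j\) on at
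most \(n\) options, and vectors \(u_{tj}\) of norm at most one. Put
\(\bar u_t=\sum_j\pi_{tj}u_{tj}\). Starting from \(\xi_0=0\), it computes
\[
 \pi^*_{tj}=\pi_{tj}\bigl(1-k^{-2}\ip{\xi_{t-1}}{u_{tj}-\bar u_t}\bigr).
\]
Let \(\pi'_t=\pi^*_t\) if \(|\ip{\xi_{t-1}}{u_{tj}-\bar u_t}|\le k^2\) for
all \(j\), and let \(\pi'_t=\pi_t\) otherwise. In both cases \(\pi_t'\) is a
probability vector with \(\pi'_{tj}\le2\pi_{tj}\). The rule draws an option
\(j_t\) from \(\pi'_t\), records the errors
\(e_{tj}=\pi^*_{tj}-\pi'_{tj}\), and sets
\[
 \xi_t=\xi_{t-1}+\sum_j\bigl(\ind\{j_t=j\}+e_{tj}-\pi_{tj}\bigr)u_{tj}.
\]

\paragraph{The quantile rule.}
At step \(t\), this rule is given a value \(z_t\ge0\) and a number
\(p_t\in[0,q]\). It \emph{announces} a probability \(h_t\), and then observes
an \emph{outcome} \(N_t\in\{0,1\}\) that equals one with conditional
probability \(h_t\). Put
\[
 S_t=\sum_{s\le t}z_sN_s,\qquad \mu_t=\sum_{s\le t}z_sp_s,\qquad
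 y_t=\mu_t-S_t.
\]
We call \(y_t\) the \emph{deficit}. Treating the pairs \((z_s,p_s)\) as
fixed, the rule computes the law of \(S_{t-1}\) and the quantile
\(\theta_t=\min\{x:\Prb(S_{t-1}\le x)\ge q\}\). It announces
\[
 h_t=\frac{p_t}{q}\left(\ind\{S_{t-1}<\theta_t\}
 +\frac{q-\Prb(S_{t-1}<\theta_t)}{\Prb(S_{t-1}=\theta_t)}
 \ind\{S_{t-1}=\theta_t\}\right).
\]
Thus \(0\le h_t\le p_t/q\) and \(\E N_t=p_t\).

\paragraph{Selectors.}
Each agent runs a \emph{selector}. At step \(t\), it is given a value
\(z_t\ge0\), a base rate \(r_t\in[1/2,2]\), and a vector \(f_t\) of norm at
most one. It announces a probability \(h_t\), observes an outcome \(N_t\),
and records an error \(e_t\).

The \emph{class} of a value \(z>0\) is \(c=\lfloor\log_2z\rfloor\), and its
normalized value is \(\tilde z=z/2^{c+1}\in[1/2,1)\). Zero has its own class
\(\bot\) and normalized value zero. Let \(\sigma_t=\max_{s\le t}z_s\). Step
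\(t\) is \emph{large} if \(z_t>0\) and \(z_t\ge k^{-3}\sigma_t\), and
\emph{small} otherwise. The two kinds of steps are processed separately.

On small steps, the selector runs the balancing rule with two options. The
first has probability \(r_t/n\) and vector
\((\tilde z_t\mathbf e_c,f_t)/\sqrt2\), where \(\mathbf e_c\) is the
coordinate vector of the class of \(z_t\). The second has the zero vector.
The selector announces the \(\pi'\)-probability of the first option, regards
that option as drawn when \(N_t=1\), and lets \(e_t\) be its error.

For the large steps, renumber them \(1,2,\dots\). Every new maximum is large,
so \(\sigma_t\) is still the running maximum. Put
\(x_t=z_t/\sigma_t\in[k^{-3},1]\). Cut the steps into \emph{rounds}, ending a
round as soon as its sum of \(x_t\) reaches \(n/k\). This sum is then at most
\(2n/k\). A \emph{block} consists of \(k^4+100k^2\) consecutive rounds, of
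which the first \(k^4\) are \emph{candidates}. Let \(T_\ell\) be the last
step of block \(\ell\).

For a candidate round \(j\), let \(\sigma(j)\) be the value of \(\sigma_t\)
at its last step. Let \(\phi_j(t)=0\) up to and including that step.
Afterwards, let \(\phi_j(t)\) be the largest number in
\([0,1/(100k\sigma(j))]\) for which
\(\Phi_j(t):=\frac1n\sum_{s\le t}\phi_j(s)z_s\) is at most one. A round at
the maximal rate adds at least \(1/(100k^2)\) to \(\Phi_j\). Hence \(\Phi_j\)
reaches one within \(100k^2\) rounds, inside the same block. Define
\[
 a_j=\frac{2k^2}{n}\sum_{t\in j}z_t\le4k\sigma(j),\qquad
 \psi_j(t)=2k^2\ind\{t\in j\}-a_j\phi_j(t).
\]
Thus \(\psi_j\) describes a boost of value \(a_j\), followed by its
repayment. Let \(\bar\psi(t)\) be the average of \(\psi_j(t)\) over the
candidates of the block containing \(t\).

In each block \(\ell\), the selector draws an independent uniform candidate
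\(J_\ell\). \emph{Segment} \(\ell\) starts just after round \(J_{\ell-1}\)
(at step one if \(\ell=1\)) and ends with round \(J_\ell\). A fresh copy of
the quantile rule runs on each segment, and \(Y_\ell\) denotes its final
deficit. At a step \(t\) of block \(\ell\), the current copy is given \(z_t\)
and \(p_t\), where
\begin{equation}\label{eq:rate}
\begin{gathered}
 r_t^*=r_t+\psi_{J_\ell}(t)-\bar\psi(t)+Y_\ell\phi_{J_\ell}(t)+\zeta_t,\\
 p_t=\frac1n\min\bigl\{3k^2,\max\{0,r_t^*\}\bigr\},\qquad
 e_t=\frac{r_t^*}{n}-p_t.
\end{gathered}
\end{equation}
To define the feedback \(\zeta_t\), put \(u_t=(z_t,f_t)\),
\(H_t=\operatorname{diag}(\sigma_t^{-2},\beta\,\mathrm{Id})\), and
\[
 \omega_{\ell t}=(N_t-p_t)\ind\{t\in\text{segment }\ell\}
 +\frac{\psi_{J_\ell}(t)-\bar\psi(t)+Y_\ell\phi_{J_\ell}(t)}{n}
 \ind\{t\in\text{block }\ell\}.
\]
Starting from \(\Xi_0=0\), set
\begin{equation}\label{eq:feedback}
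 \zeta_t=-\ip{H_t\Xi_{t-1}}{u_t},\qquad
 \Xi_t=\Xi_{t-1}+\frac{\zeta_t}{n}u_t
 +\sum_{\ell:\,T_\ell=t}\ \sum_s\omega_{\ell s}u_s.
\end{equation}
Everything is computed online, since \(\phi_j\) vanishes until round \(j\)
has ended. On both small and large steps, \(h_t\le\bar h\).

\paragraph{The allocation rule.}
Let \(\nu_{it}\) be the \(k^2\)-th largest of \(v_i(g_1),\dots,v_i(g_t)\), or
zero if \(t<k^2\). The algorithm works with the truncated values
\[
 z_{it}=\min\{v_i(g_t),\nu_{i,t-1}\}.
\]
We write \(z_i(\cdot)\) for the resulting additive valuation, and
\(z_i^{\max}=\max_t z_{it}\).

For each agent \(i\) and class \(c\), including \(\bot\), draw an independent
coin \(\chi_{ic}\sim\operatorname{Bernoulli}(\eta)\). The first \(Wn\) goods
for which \(z_{it}\) has class \(c\) are the \emph{opening goods} of
\((i,c)\). Let \(c(i,t)\) be the class of \(z_{it}\), and write
\(\chi_i(t)=\chi_{i,c(i,t)}\). Let \(O_t\) be the set of agents for whom
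\(g_t\) is an opening good. The \emph{pool members} at time \(t\) are
\(P_t=\{i\notin O_t:\chi_i(t)=1\}\). Put
\(D_t=\max\{|P_t|,\lceil d/2\rceil\}\) and
\[
 r_{it}=\begin{cases}
 1-8\eta+\chi_i(t)&i\in O_t,\\ 0&i\in P_t,\\ 1&\text{otherwise,}
 \end{cases}
 \qquad
 f_t=\frac{\sqrt d}{2D_t}\sum_{j\in P_t}\tilde z_{jt}\,\mathbf e_{j,c(j,t)},
\]
where the vectors \(\mathbf e_{jc}\) are orthonormal. Note that
\(\|f_t\|^2\le d/(4D_t)\le1\).

\begin{algorithm}[H]
\caption{Quantile-and-Pool (\(\QP\))}
\begin{algorithmic}[1]
\State Create one selector per agent, and one copy of the balancing rule for
the pool.
\For{each arriving good \(g_t\)}
\State For \(i\notin P_t\), give \((z_{it},r_{it},f_t)\) to selector \(i\),
which announces \(h_{it}\). For \(i\in P_t\), set \(h_{it}=0\).
\If{\(\sum_ih_{it}\le1\)}
\State Draw outcomes \(N_{it}\in\{0,1\}\) with means \(h_{it}\), at most one
of which equals one.
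\Else
\State Call \(t\) \emph{overloaded}, and draw the \(N_{it}\) independently
with means \(h_{it}\).
\EndIf
\State Report \(N_{it}\) to selector \(i\), for each \(i\notin P_t\).
\If{some \(N_{it}=1\)}
\State Give \(g_t\) to the first such agent.
\Else
\State Run one step of the pool's balancing rule with \(D_t\) equally likely
options: each \(j\in P_t\) with vector
\(\tilde z_{jt}\mathbf e_{j,c(j,t)}\), and \(D_t-|P_t|\) dummies with vector
zero.
\State Give \(g_t\) to the member drawn, or to a uniform agent if a dummy is
drawn.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Guarantee for One Selector}

We first analyze the two basic rules.

\begin{lemma}[Balancing rule]\label{lem:balance}
On any deterministic input, \(\E[\ind\{j_t=j\}+e_{tj}]=\pi_{tj}\), the
quantity \(\E|e_{tj}|\) is negligible, and
\[
 \E e^{\ip w{\xi_t}}\le e^{2k^2\|w\|^2}\qquad\text{for }\|w\|\le1/2.
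\]
In particular, \(\Prb(|\ip w{\xi_t}|>k^2)\le2e^{-k^2/32}\) for every fixed
\(w\) with \(\|w\|\le2\).
\end{lemma}

\begin{proof}
Let \(C_t\) be the covariance matrix of \(u_{tj}\) under \(\pi_t\), so that
\(0\preceq C_t\preceq\mathrm{Id}\). Then
\[
 \xi_t=(\mathrm{Id}-k^{-2}C_t)\xi_{t-1}+X_t,\qquad
 X_t=u_{tj_t}-\sum_j\pi'_{tj}u_{tj}.
\]
Let \(\|w\|\le1/2\). Given the past, \(\ip w{X_t}\) has mean zero and
absolute value at most one. Its variance is at most \(2\ip w{C_tw}\), because
\(\pi'_t\le2\pi_t\). With \(w'=(\mathrm{Id}-k^{-2}C_t)w\), we get
\[
 \E e^{\ip w{\xi_t}}\le e^{2\ip w{C_tw}}\,\E e^{\ip{w'}{\xi_{t-1}}},\qquad
 \|w'\|^2\le\|w\|^2-k^{-2}\ip w{C_tw}.
\]
Induction gives the moment bound, and applying it to \(\pm w/16\) gives the
tail bound.

The recursion also shows that \(\E\xi_t=0\), and hence
\(\E\pi^*_{tj}=\pi_{tj}\). Finally,
\(|e_{tj}|\le k^{-2}|\ip{\xi_{t-1}}{u_{tj}-\bar u_t}|\), which has bounded
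second moment, and the tail bound shows that \(\Prb(e_{tj}\ne0)\) is
negligible. Cauchy--Schwarz now bounds \(\E|e_{tj}|\).
\end{proof}

\begin{lemma}[Quantile rule]\label{lem:quantile}
Run the quantile rule on a deterministic input for \(T\) steps, and let
\(\sigma>0\) be at least \(\max_{t\le T}z_t\). Then
\(-\sigma-2q\mu_T\le y_T\le\mu_T\) always, and
\[
 \Prb\bigl(y_T>(1+1/k)\sigma\bigr)\le Te^{-k^2}.
\]
\end{lemma}

\begin{proof}
The quantiles \(\theta_t\) are nonnegative and nondecreasing, since \(S_t\)
is. An outcome \(N_s=1\) requires \(S_{s-1}\le\theta_s\). Considering the
last such \(s\le t\), if there is one, gives \(S_t\le\theta_t+\sigma\). Also
\((1-q)\theta_T\le\E S_{T-1}\le\mu_T\). Thus
\(0\le S_T\le(1+2q)\mu_T+\sigma\), which is the first claim.

Taking expectations gives \(\mu_{t-1}\le\theta_t+\sigma\). So
\(y_{t-1}>\sigma\) implies \(S_{t-1}<\theta_t\), and hence \(h_t=p_t/q\). Put
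\(\lambda=1/(2q\sigma)\). By concavity,
\(1-e^{-\lambda z_t}\ge(z_t/\sigma)(1-e^{-\lambda\sigma})\ge z_t/(2\sigma)\).
Therefore, on the event \(y_{t-1}>\sigma\),
\[
 \E\bigl[e^{\lambda(y_t-y_{t-1})}\mid\text{past}\bigr]
 =e^{\lambda p_tz_t}\Bigl(1-\frac{p_t}q(1-e^{-\lambda z_t})\Bigr)\le1.
\]
Fix \(s<T\). For \(t\ge s+1\), the process
\(e^{\lambda y_t}\ind\{y_s\le\sigma\text{ and }y_{s+1},\dots,y_t>\sigma\}\)
is a supermartingale that starts at no more than \(e^{\lambda(1+q)\sigma}\).
The probability that \(y_T>(1+1/k)\sigma\) and that \(s\) is the last step
with \(y_s\le\sigma\) is therefore at most
\(e^{-(1/k-q)/(2q)}\le e^{-k^2}\). Sum over \(s=0,\dots,T-1\).
\end{proof}

The next lemma is the core of the analysis. A selector falls behind by at
most about one good in its own valuation. At the same time, its discrepancy
in the vectors \(f_t\) does not grow with the number of steps.

\begin{lemma}[Selector]\label{lem:selector}
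Run a selector on a deterministic input for \(T\) steps, and put
\(\Delta_t=N_t+e_t-r_t/n\).
\begin{enumerate}
\item[(a)] For every \(t\), we have \(\E\Delta_t=0\), and \(\E|e_t|\) is
negligible.
\item[(b)] Except with negligible probability,
\(\sum_{t\le T}z_t\Delta_t\ge-(1+O(1/k))\sigma_T\).
\item[(c)] For every fixed \(w\) with \(\|w\|\le1\), the sum
\(\sum_{t\le T}\ip w{f_t}\Delta_t\) is \(B\)-concentrated.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Small steps.}
Lemma~\ref{lem:balance} gives (a) for these steps, and shows that their
contribution to (c) is \(2k\)-concentrated. Their contribution to (b) is
\(\sqrt2\ip{(w',0)}\xi\), where \(\xi\) is the final balancing state and
\(w'_c=2^{c+1}\) for the classes \(c\ne\bot\) of small steps. These classes
satisfy \(2^c<k^{-3}\sigma_T\), so \(\|w'\|\le3k^{-3}\sigma_T\). The
contribution is thus \(O(\sigma_T/k)\) in absolute value, except with
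negligible probability.

From now on we consider only large steps, and prove (c) with \(k^{44}\) in
place of \(B\). Appending large steps does not change the run up to \(T\), so
we may assume that all blocks we mention are complete. Let
\(\mathcal B_\ell\) be the union of blocks \(\ell-1\) and \(\ell\), with
block zero empty. It contains segment \(\ell\) and the support of
\(\omega_\ell\), and
\[
 \sum_{t\in\mathcal B_\ell}x_t\le8nk^3,\qquad|\mathcal B_\ell|\le8nk^6.
\]

\emph{Step 1: basic identities.}
Let \(\mathcal F_\ell\) be generated by \(J_1,\dots,J_\ell\) and the outcomes
in segments \(1,\dots,\ell\). The vector \(\omega_\ell\) enters
\eqref{eq:feedback} only at time \(T_\ell\), after segment \(\ell\) has
ended. By induction, \(\omega_\ell\) is \(\mathcal F_\ell\)-measurable, and
all the numbers \(p_t\) of segment \(\ell\) are determined by
\(\mathcal F_{\ell-1}\) and \(J_\ell\).

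Conditional on \(\mathcal F_{\ell-1}\) and \(J_\ell\), the quantile rule
therefore has a deterministic input on segment \(\ell\). So
Lemma~\ref{lem:quantile} applies, and both \(N_t-p_t\) and \(Y_\ell\) have
conditional mean zero. Averaging over \(J_\ell\), which is independent of
\(\mathcal F_{\ell-1}\), gives the first of the identities
\begin{equation}\label{eq:identities}
 \E[\omega_{\ell t}\mid\mathcal F_{\ell-1}]=0,\qquad
 \sum_tz_t\omega_{\ell t}=0,\qquad
 \Delta_t=\sum_\ell\omega_{\ell t}+\frac{\zeta_t}n.
\end{equation}
The second holds because the segment contributes \(-Y_\ell\), while
\(\sum_t\psi_j(t)z_t=0\) and \(\sum_t\phi_j(t)z_t=n\). The third restates
\eqref{eq:rate}. Since \eqref{eq:feedback} is linear, \(\E\Xi_t=0\), and so
\(\E\Delta_t=0\).

Next, put \(\Gamma_j(t)=\frac1n\sum_{s\le t}\psi_j(s)z_s\). This lies in
\([0,4k\sigma_t]\), and vanishes outside round \(j\) and the following
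\(100k^2\) rounds. Let \(\bar\Gamma(t)\) be its average over the candidates
of the block containing \(t\). Using also \(a_j\phi_j\le1/25\), we obtain
\begin{equation}\label{eq:averages}
 |\bar\psi(t)|\le6/k^2,\qquad0\le\bar\Gamma(t)\le O(\sigma_t/k).
\end{equation}
The sum of \(p_tz_t\) over segment \(\ell\) is at most
\(24k^5\sigma(J_\ell)\). Lemma~\ref{lem:quantile} then gives the first of the
following bounds, and the second follows from it:
\begin{equation}\label{eq:sure}
 -2\sigma(J_\ell)\le Y_\ell\le24k^5\sigma(J_\ell),\qquad
 |\omega_{\ell t}|\le N_t\ind\{t\in\text{segment }\ell\}+\bar h.
\end{equation}

\emph{Step 2: an exponential-moment bound.}
We claim that, for finitely many deterministic coefficients \(c_{\ell t}\)
with \(t\in\mathcal B_\ell\),
\begin{equation}\label{eq:moment}
 |c_{\ell t}|\le K\ \text{ and }\ \frac1n\sum_{\ell,t}c_{\ell t}^2\le K^2
 \quad\Longrightarrow\quad
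 \sum_{\ell,t}c_{\ell t}\omega_{\ell t}\text{ is \(k^{12}K\)-concentrated.}
\end{equation}
Fix \(\ell\) and \(|\lambda|\le1/(k^{12}K)\). Put
\(c_t=\lambda c_{\ell t}\), \(Q=\frac1n\sum_tc_t^2\le k^{-24}\), and
\(X=\sum_tc_t\omega_{\ell t}\). Conditional on \(\mathcal F_{\ell-1}\), the
variable \(X\) has mean zero. By \eqref{eq:sure} and \(h_t\le\bar h\), its
absolute value is stochastically dominated by
\(\bar X=\sum_t|c_t|(N'_t+\bar h)\), where the \(N'_t\) are independent
Bernoulli\((\bar h)\) variables.

Put \(s=\E\bar X=2\bar h\sum_t|c_t|\) and \(v=\bar h\sum_tc_t^2=3k^8Q\).
Cauchy--Schwarz gives \(s^2\le288k^{22}Q\), so \(s+v\le1\). Since
\(e^x-x\le e^{|x|}-|x|\), and the right side increases with \(|x|\),
\[
 \E[e^X\mid\mathcal F_{\ell-1}]\le\E[e^{\bar X}-\bar X]
 \le e^{s+v}-s\le1+v+(s+v)^2\le e^{k^{23}Q}.
\]
Applying this successively to all \(\ell\) proves \eqref{eq:moment}.

\emph{Step 3: the feedback bounds the discrepancy.}
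Write \(\Xi_t=(G_t,Z_t)\), with \(G_t\) a scalar. Starting from
\(w_T=(0,w)\), define the deterministic backward recursion
\[
 \alpha_t=\ip{w_t}{u_t},\qquad w_{t-1}=w_t-\frac{\alpha_t}nH_tu_t.
\]
Then
\(\ip{w_t}{\Xi_{t-1}+\zeta_tu_t/n}=\ip{w_{t-1}}{\Xi_{t-1}}\), and
\eqref{eq:feedback} telescopes to
\[
 \ip w{Z_T}=\sum_{\ell:\,T_\ell\le T}\ \sum_{t\in\mathcal B_\ell}
 c_{\ell t}\omega_{\ell t},\qquad c_{\ell t}=\ip{w_{T_\ell}}{u_t}.
\]
Let \(\mathcal E_t=\ip{w_t}{H_t^{-1}w_t}\), with \(H_0=H_1\). We have
\(H_{t-1}^{-1}\preceq H_t^{-1}\), and \(\ip{u_t}{H_su_t}\le2\) for
\(t\le s\). Hence
\[
 \mathcal E_{t-1}\le\mathcal E_t-\frac{2\alpha_t^2}n
 +\frac{\alpha_t^2}{n^2}\ip{u_t}{H_tu_t}\le\mathcal E_t-\frac{\alpha_t^2}n.
\]
As \(\mathcal E_T\le1/\beta\), it follows that
\(\frac1n\sum_t\alpha_t^2\le1/\beta\) and, by Cauchy--Schwarz, that
\(|c_{\ell t}|\le\sqrt{2/\beta}\). Moreover,
\[
 c_{\ell t}=\alpha_t+\frac1n\sum_{t<s\le T_\ell}\alpha_s\ip{u_t}{H_su_s},
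 \qquad|\ip{u_t}{H_su_s}|\le2.
\]
Since \(|\mathcal B_\ell|\le8nk^6\), this gives
\(\sum_{t\in\mathcal B_\ell}c_{\ell t}^2
\le(1+16k^6)^2\sum_{t\in\mathcal B_\ell}\alpha_t^2\). Each step lies in two
sets \(\mathcal B_\ell\), so
\(\frac1n\sum_{\ell,t}c_{\ell t}^2=O(k^{12}/\beta)\). Thus \eqref{eq:moment}
applies with \(K=k^7/\sqrt\beta=k^{32}\), and \(\ip w{Z_T}\) is
\(k^{44}\)-concentrated. This holds for every \(T\).

By \eqref{eq:identities},
\[
 \sum_{t\le T}\ip w{f_t}\Delta_t=\ip w{Z_T}
 +\sum_{\ell:\,T_\ell>T}\ \sum_{t\le T}\ip w{f_t}\omega_{\ell t}.
\]
At most two indices \(\ell\) contribute to the last sum. Their coefficients
have absolute value at most one and add at most \(16k^6\) to
\(\frac1n\sum c_{\ell t}^2\). The same \(K\) therefore works, which proves
(c).

\emph{Step 4: the feedback costs little.}
By \eqref{eq:identities}, \(G_t=\frac1n\sum_{s\le t}\zeta_sz_s\). Hence
\[
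 G_t=\Bigl(1-\frac{x_t^2}n\Bigr)G_{t-1}-\frac{\beta z_t}n\ip{Z_{t-1}}{f_t}.
\]
Using \(z_t\le k^3x_t^2\sigma_t\), and setting \(\sigma_0=\sigma_1\), we get
\[
 \frac{k^3|G_t|}{\sigma_t}\le
 \Bigl(1-\frac{x_t^2}n\Bigr)\frac{k^3|G_{t-1}|}{\sigma_{t-1}}
 +\frac{x_t^2}n\cdot\frac{|\ip{Z_{t-1}}{f_t}|}{k^{44}}.
\]
Step~3, convexity and induction give \(\E\exp(k^3|G_t|/\sigma_t)\le2e\). Also
\(|\zeta_t|\le|G_{t-1}|/\sigma_{t-1}+\beta|\ip{Z_{t-1}}{f_t}|\), so
\(\E\zeta_t^2=O(1)\). Let \(y_t\) be the deficit of the copy of the quantile
rule that handles step \(t\). Together with Lemma~\ref{lem:quantile}, these
bounds show that for each fixed \(t\), except with negligible probability,
\begin{equation}\label{eq:good}
 |G_t|\le\sigma_t/k,\qquad|\zeta_t|\le1/4,\qquad y_t\le(1+1/k)\sigma_t.
\end{equation}
Call block \(\ell\) \emph{good} if \eqref{eq:good} holds throughout
\(\mathcal B_\ell\). By a union bound, a fixed block is good except with
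negligible probability.

In a good block, \(|Y_\ell|\le2\sigma(J_\ell)\), so
\(|a_{J_\ell}-Y_\ell|\phi_{J_\ell}(t)\le1/10\). Then \(0\le r_t^*\le3k^2\),
and \(e_t=0\). In general, \(|e_t|\le|r_t^*|\le O(k^4)+|\zeta_t|\) by
\eqref{eq:sure}. Cauchy--Schwarz shows that \(\E|e_t|\) is negligible, which
completes (a).

\emph{Step 5: restarts cost little.}
Let \(T\) lie in block \(\ell\), assume that this block is good, and write
\(J=J_\ell\). By \eqref{eq:identities}, the vectors \(\omega_{\ell'}\) with
\(\ell'<\ell\) contribute nothing to \(\sum_{t\le T}z_t\Delta_t\). Therefore
\[
 -\sum_{t\le T}z_t\Delta_t=y_T+\bar\Gamma(T)-G_T+
 \begin{cases}
 -\Gamma_J(T)&T\in\text{segment }\ell,\\
 (Y_\ell-a_J)(1-\Phi_J(T))&T\in\text{segment }\ell+1.
 \end{cases}
\]
By \eqref{eq:averages} and \eqref{eq:good}, it suffices to show that
\(Y_\ell-a_J\le8\sigma(J)/k\).

Let \(\sigma'\) and \(y'\) be the running maximum and the deficit of segment
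\(\ell\) just before round \(J\), both taken to be zero if \(J\) is the very
first round. Then \(y'\le2\sigma'\) and \(a_J\ge2k\sigma'\). If
\(\sigma(J)\le k\sigma'\), then \(a_J\ge2\sigma(J)\ge Y_\ell\). Otherwise
\(y'\le2\sigma(J)/k\). Since \(p_t\le(2k^2+3)/n\) during round \(J\),
\[
 Y_\ell\le y'+\sum_{t\in J}p_tz_t
 \le\frac{2\sigma(J)}k+a_J+\frac{6\sigma(J)}k.
\]
This proves (b).
\end{proof}

\subsection{The Main Proportionality Guarantee}

Conditional on the coins \(\chi\), every selector in \(\QP\) has a
deterministic input. Its outcomes have the announced conditional
probabilities, even at overloaded times. Its history, meaning its draws
\(J_\ell\) and its outcomes, therefore has the same law as when it runs
alone, and Lemma~\ref{lem:selector} applies. We write \(e_{it}\) and
\(\Delta_{it}\) for the quantities of selector \(i\), and set both to zero
when \(i\in P_t\).

Different selectors are dependent because they compete for the same goods.
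The next inequality replaces independence. It is an analogue of an inequality
of Carlen, Lieb and Loss for random permutations \cite{CLL}.

\begin{lemma}[Product inequality]\label{lem:product}
Condition on the coins, and let \(F_i\) be a positive function of the history
of selector \(i\). Then \(\E\prod_iF_i\le\prod_i(\E F_i^2)^{1/2}\).
\end{lemma}

\begin{proof}
First consider one step, with announced probabilities
\(h_i\le\bar h\le1/8\), and positive functions \(F_i(N_i)\). If the outcomes
are independent, the claim follows from Jensen's inequality. Otherwise, let
\(P\) be the law of the mutually exclusive outcomes, and let \(Q\) be the law
proportional to \(P\cdot\prod_iF_i\). Let \(P_i,Q_i\) be their marginals, and
put \(q_i=Q(N_i=1)\). Agents with \(h_i=0\) can be ignored.

Write \(D(a,h)=a\log(a/h)-a+h\ge0\). For \(0<h\le1/8\), the function
\(a\mapsto D(a,h)-D(1-a,1-h)\) and its derivative vanish at \(a=h\). The
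function is convex on \([0,1/2]\) and concave on \([1/2,1]\), and its value
at one is \(\log(1/h)-2+2h>0\). So it is nonnegative on \([0,1]\), and the
relative entropies satisfy
\[
 \sum_i\mathrm{KL}(Q_i\|P_i)\le2\sum_iD(q_i,h_i)\le2\,\mathrm{KL}(Q\|P).
\]
The Gibbs variational principle now gives
\begin{align*}
 \log\E_P\prod_iF_i&=\sum_i\E_Q\log F_i-\mathrm{KL}(Q\|P)\\
 &\le\frac12\sum_i\bigl(\E_{Q_i}\log F_i^2-\mathrm{KL}(Q_i\|P_i)\bigr)
 \le\frac12\sum_i\log\E_{P_i}F_i^2.
\end{align*}

For general \(F_i\), make all draws \(J_\ell\) at time zero. Let \(M_{it}\)
be the conditional expectation of \(F_i^2\) given the history of selector
\(i\) through time \(t\). By the one-step inequality,
\(\prod_iM_{it}^{1/2}\) is a supermartingale for the joint history. The
variables \(M_{i0}\) are independent, so Jensen's inequality bounds its
initial mean by \(\prod_i(\E F_i^2)^{1/2}\).
\end{proof}

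Let \(L_t\) indicate that \(g_t\) reaches the pool. Put
\[
 X_t=\sum_{i\in O_t}\chi_i(t),\qquad
 s_t=n-\sum_ir_{it}=|P_t|+8\eta|O_t|-X_t.
\]
Then
\begin{equation}\label{eq:leftover}
 L_t\ge1-\sum_iN_{it}=\frac{s_t}n-\sum_i\Delta_{it}+\sum_ie_{it},
\end{equation}
with equality unless \(t\) is overloaded. Call \(t\) \emph{regular} if
\(|P_t|\) and \(X_t\) are within \(d/4\) of their respective means
\(\eta(n-|O_t|)\) and \(\eta|O_t|\). This event depends only on the coins.

\begin{lemma}[Supply of the pool]\label{lem:supply}
Each time \(t\) is irregular with negligible probability. Given any coins for
which \(t\) is regular, it is overloaded with negligible probability,
\(d/2\le s_t\le10d\), and
\begin{equation}\label{eq:supply}
 \frac{s_t}{D_t}\ge1-\frac2d\sum_{j\in O_t}(\chi_j(t)-2\eta).
\end{equation}
\end{lemma}

\begin{proof}
The set \(O_t\) is deterministic, and the coins
\(\chi_1(t),\dots,\chi_n(t)\) are independent. Chernoff's bound shows that
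\(t\) is irregular with probability \(e^{-\Omega(d)}\).

Let \(t\) be regular. The bounds on \(s_t\) are immediate, as is
\(d/2\le D_t\le5d/4\). We also have \(D_t\le|P_t|+3\eta|O_t|\). Indeed, if
\(D_t\ne|P_t|\), then \(|P_t|<d/2\), so \(\eta|O_t|>d/4\), while
\(D_t\le3d/4\). Thus \(s_t\ge D_t+5\eta|O_t|-X_t\), and dividing by \(D_t\)
gives \eqref{eq:supply}.

By Lemma~\ref{lem:selector}(a),
\(\sum_i\E h_{it}\le1-s_t/n+\negl\le1-\eta/3\). Apply
Lemma~\ref{lem:product} to \(F_i=e^{\lambda h_{it}}\) with
\(\lambda=\eta/(12\bar h)\). Since
\(\E F_i^2\le\exp(2\lambda(1+2\lambda\bar h)\E h_{it})\),
\[
 \Prb\Bigl(\sum_ih_{it}>1\Bigr)
 \le\exp\bigl(-\lambda+\lambda(1+2\lambda\bar h)(1-\eta/3)\bigr)
 \le\exp\Bigl(-\frac{\eta^2}{72\bar h}\Bigr).
\]
This is negligible, because \(\eta^2/\bar h=n/(3k^{200})\ge k^{50}/3\).
\end{proof}

We now show that the advance taken on the opening goods covers all later
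fluctuations of the pool.

\begin{lemma}[Guarantee for truncated values]\label{lem:truncated}
There is a negligible \(\tau\), depending only on \(n\), such that on every
input, except with negligible probability, every agent \(i\) satisfies
\[
 z_i(A_i)\ge(1-\tau)\frac{z_i(M)}n-(1+O(1/k))z_i^{\max}.
\]
\end{lemma}

\begin{proof}
The selectors never see the draws made by the pool. Conditional on the coins
and all selector histories, the pool's balancing rule therefore has a
deterministic input, and Lemma~\ref{lem:balance} applies. Let \(\xi\) be its
final state. Let \(e^{\mathrm{pool}}_{tj}\) be its errors, taken to be zero
if \(L_t=0\). By the preceding lemmas,
\[
 \mathrm{err}_t=2\cdot\ind\{t\text{ is irregular or overloaded}\}
 +\sum_j|e_{jt}|+\sum_j|e^{\mathrm{pool}}_{tj}|
\]
has negligible expectation.

\emph{One class.}
Fix an agent \(i\) and a class \(c\ne\bot\). Let \(\mathcal O_c\) be the set
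of opening goods of \((i,c)\), and let \(\mathcal T_c\) be the set of her
remaining goods of class \(c\). Both sets are deterministic, and we identify
goods with their arrival times.

If \(\chi_{ic}=1\), the normalized value of the goods in \(\mathcal T_c\) for
which the pool draws \(i\) equals
\(\xi_{ic}+\sum_{t\in\mathcal T_c}\tilde z_{it}
(L_t/D_t-e^{\mathrm{pool}}_{ti})\). By \eqref{eq:leftover} and
\eqref{eq:supply}, this is at least
\begin{equation}\label{eq:class}
 \sum_{t\in\mathcal T_c}\tilde z_{it}\Bigl(\frac1n-\mathrm{err}_t\Bigr)
 -E_1-E_2+\xi_{ic},
\end{equation}
where
\[
 E_1=\frac2{dn}\sum_{t\in\mathcal T_c}\tilde z_{it}
 \sum_{j\in O_t}(\chi_j(t)-2\eta),\qquad
 E_2=\frac2{\sqrt d}\sum_j\sum_t\ip{\mathbf e_{ic}}{f_t}\Delta_{jt}.
\]
Irregular times are covered by \(\mathrm{err}_t\), because the left side of
\eqref{eq:supply} is always at least \(-n\), and its right side is at most
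five.

Each pair \((j,c')\) has at most \(Wn\) opening goods. Hence
\(E_1=\frac{2W}d\sum_{j,c'}\gamma_{jc'}(\chi_{jc'}-2\eta)\) with
deterministic \(\gamma_{jc'}\in[0,1]\). The coins are independent, and
\(\E e^{\gamma(\chi_{jc'}-2\eta)}\le1\) for \(\gamma\in[0,1]\). So
\(E_1\le2k^2W/d\le1\), except with probability \(e^{-k^2}\).

Conditional on the coins, Lemmas~\ref{lem:selector}(c) and \ref{lem:product}
bound the moment generating function of the double sum in \(E_2\) by
\(e^{2n\lambda^2B^2}\) for \(|\lambda|\le1/(2B)\). Taking
\(\lambda=k/(4B\sqrt n)\) gives \(E_2\le2kB/\sqrt\eta=2k^{94}\), except with
probability \(e^{-k^2/8}\). Finally, \(\xi_{ic}\ge-k^2\) except with
negligible probability.

Say that class \(c\) \emph{fails} if \(\chi_{ic}=1\) and
\(E_1+E_2-\xi_{ic}>W/2\). We have shown that this has negligible probability.
If \(\mathcal T_c\ne\emptyset\), then \(|\mathcal O_c|=Wn\), and so
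\(z_i(\mathcal O_c)/n\ge2^{c+1}W/2\). Multiply \eqref{eq:class} by
\(2^{c+1}\). Whenever \(\chi_{ic}=1\), the truncated value that \(i\)
receives from the pool in class \(c\) is then at least
\begin{equation}\label{eq:poolvalue}
 \frac{z_i(\mathcal T_c)-z_i(\mathcal O_c)}n
 -\sum_{t\in\mathcal T_c}z_{it}
 \bigl(\mathrm{err}_t+\ind\{c\text{ fails}\}\bigr).
\end{equation}
This also holds if \(c\) fails or \(\mathcal T_c=\emptyset\), since the
expression is then nonpositive.

\emph{All classes.}
Unless \(t\) is overloaded, \(N_{it}=1\) means that \(i\) receives \(g_t\).
So the truncated value that she receives through her selector is at least
\(\sum_tz_{it}(r_{it}/n+\Delta_{it}-\mathrm{err}_t)\). By the definition of
the base rates,
\[
 \sum_t\frac{z_{it}r_{it}}n=\frac{z_i(M)}n
 -\frac{8\eta}n\sum_cz_i(\mathcal O_c)
 +\sum_{c:\,\chi_{ic}=1}\frac{z_i(\mathcal O_c)-z_i(\mathcal T_c)}n.
\]
The last sum cancels the leading terms of \eqref{eq:poolvalue}. Every class
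that occurs has \(2^c\le z_i^{\max}\), so a geometric sum bounds the
subtracted term by \(32\eta Wz_i^{\max}=32z_i^{\max}/k\).
Lemma~\ref{lem:selector}(b) now gives
\[
 z_i(A_i)\ge\frac{z_i(M)}n-(1+O(1/k))z_i^{\max}-\Lambda_i,
\]
where
\[
 \Lambda_i=\sum_{t:\,z_{it}>0}z_{it}\bigl(\mathrm{err}_t
 +\ind\{c(i,t)\text{ fails}\}
 +\ind\{\text{the bound (b) fails for selector }i\}\bigr).
\]
We have \(\E\Lambda_i\le\tau_0z_i(M)\) for a negligible \(\tau_0\),
regardless of the number of goods or classes. By Markov's inequality and a
union bound, \(\Lambda_i\le\sqrt{\tau_0}\,z_i(M)\) for all \(i\), except with
probability \(n\sqrt{\tau_0}\). Take \(\tau=n\sqrt{\tau_0}\).
\end{proof}

It remains to undo the truncation. Its purpose is to ensure that
\(z_i^{\max}\) is bounded by the value of goods that agent \(i\) does
\emph{not} own.

\begin{theorem}[One good and a vanishing fraction of a second]
\label{thm:main}
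For all sufficiently large \(n\) and every fixed input with any number \(m\)
of goods, with probability at least \(1-\delta_n^2\), the allocation of
\(\QP\) satisfies
\[
 U_i+b_i+\frac{\varepsilon_n}2b_i'\ \ge\
 \frac{V_i}n-\frac{\delta_n}n\min\{V_i,\,mb_i'\}
 \qquad\text{for every }i\in[n].
\]
\end{theorem}

\begin{proof}
We first show that \(z_i^{\max}\le b_i'\) except with negligible probability.
If \(m<k^2\), then \(z_i^{\max}=0\). Otherwise, fix \(k^2\) goods of highest
value to \(i\). Each is worth at least \(\nu_{im}\ge z_i^{\max}\). Given the
past, agent \(i\) receives any good with probability at most
\(\bar h+4/d+1/n\le1/2\). So she misses at least two of these goods, except
with probability \(k^22^{1-k^2}\).

Assume that \(z_i^{\max}\le b_i'\) for all \(i\), and that the conclusion of
Lemma~\ref{lem:truncated} holds. The arrival of \(g_t\) increases the sum of
the \(k^2\) largest values of \(i\) (padded with zeros) by exactly
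\(v_i(g_t)-z_{it}\). The final sum therefore equals \(V_i-z_i(M)\). Among the
goods in this sum, those outside \(A_i\) are worth at most \(b_i'\), apart
from at most one that is worth \(b_i\). Each \(g_t\in A_i\) is worth at most
\(b_i'+(v_i(g_t)-z_{it})\). Hence
\[
 V_i-z_i(M)\le k^2b_i'+(b_i-b_i')+\bigl(U_i-z_i(A_i)\bigr).
\]
The last two terms are nonnegative. Dividing by \(n\) and applying
Lemma~\ref{lem:truncated}, we obtain
\begin{align*}
 \frac{V_i}n&\le z_i(A_i)+(1+O(1/k))b_i'+\frac{\tau z_i(M)}n
 +\frac{k^2b_i'}n+(b_i-b_i')+U_i-z_i(A_i)\\
 &=U_i+b_i+O(1/k)\,b_i'+\frac{\tau z_i(M)}n.
\end{align*}
Finally, \(z_i(M)\le\min\{V_i,mb_i'\}\). For large \(n\), the \(O(1/k)\) term
is at most \(\varepsilon_n/2\). Both \(\tau\) and the failure probability are
\(\exp(-\Omega(n^{1/125}))\), and thus at most \(\delta_n^2\).
\end{proof}

\begin{corollary}[Near-exact PROP1 and exact PROP2]\label{cor:main}
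For all sufficiently large \(n\), \(\QP\) has the following guarantees.
\begin{enumerate}
\item[(a)] On every fixed input,
\(\Prb(\rho_{\mathrm{PROP1}}\ge1-\varepsilon_n)\ge1-\delta_n^2\). Moreover,
\(R^{\QP}_{\mathrm{PROP1}}(n)\ge1-\varepsilon_n\).
\item[(b)] On every fixed input with at most \(1/\delta_n\) goods, with
probability at least \(1-\delta_n\), the allocation of every prefix satisfies
\(U_i+b_i+\varepsilon_nb_i'\ge V_i/n\) for all \(i\). In particular, all of
these allocations are PROP2.
\end{enumerate}
\end{corollary}

\begin{proof}
Since \(b_i'\le b_i\), the event of Theorem~\ref{thm:main} implies
\(\rho_{\mathrm{PROP1}}\ge(1-\delta_n)/(1+\varepsilon_n/2)
\ge1-\frac23\varepsilon_n\). This gives both claims in (a). For (b), we have
\(\delta_nm/n\le1/n\le\varepsilon_n/2\). Apply the theorem to each of the at
most \(1/\delta_n\) prefixes, and take a union bound.
\end{proof}

\subsection{Exact Ex-Ante Fairness}

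The recipient of each good under \(\QP\) is nearly uniform. A rarely used
correction makes it exactly uniform.

\begin{proposition}\label{prop:exante}
For all sufficiently large \(n\), there is an online algorithm that runs
\(\QP\) with probability at least \(1-n^{-1/3}\) and, on every fixed input,
gives each good to each agent with probability exactly \(1/n\). It satisfies
\(\E v_i(A_j)=V_i/n\) for all \(i,j\), so it is ex-ante envy-free and
proportional. Its expected realized PROP1 guarantee is at least
\(1-\varepsilon_n\).
\end{proposition}

\begin{proof}
Let \(\pi_{it}\) be the probability that \(\QP\) gives \(g_t\) to \(i\). It
depends only on the first \(t\) goods. Averaging over the coins gives
\(\E r_{it}\le1\), so \(\E N_{it}\le1/n+\negl\). Given coins for which \(t\)
is regular, Lemma~\ref{lem:supply} and the equality case of
\eqref{eq:leftover} give \(\E L_t\le10\eta+\negl\). A good that reaches the
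pool goes to \(i\) with probability at most \((4/d)\ind\{i\in P_t\}+1/n\),
and \(\Prb(i\in P_t)\le\eta\). Thus
\[
 \pi_{it}\le\frac1n+10\eta\Bigl(\frac{4\eta}d+\frac1n\Bigr)+\negl
 \le\frac{1+\gamma}n,\qquad\gamma:=51\eta\le n^{-1/3}.
\]
With probability \(1/(1+\gamma)\), run \(\QP\) on the whole input. Otherwise,
give each \(g_t\) to \(i\) with probability
\(\bigl((1+\gamma)/n-\pi_{it}\bigr)/\gamma\). These numbers are nonnegative
and sum to one over \(i\), and the mixture has uniform marginals. Its
expected factor is at least
\((1-n^{-1/3})(1-\delta_n^2)(1-\frac23\varepsilon_n)\ge1-\varepsilon_n\).
\end{proof}

\section{Limitations for Exact PROP1}\label{sec:lower}

We now show that the term \(\varepsilon_nb_i'\) in
Corollary~\ref{cor:main}(b) cannot be removed. In the construction, all
agents but one value every good equally, which caps the number of goods that
the remaining agent may take. If she takes a good from every stage of the
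input, she eventually exceeds the cap. If she skips a stage, a short
continuation forces her to exceed it. The number of inputs involved does not
depend on \(n\), so Yao's averaging argument \cite{Yao} yields a constant
failure probability.

\begin{theorem}[Exact PROP1 fails with constant probability]\label{thm:lower}
For every \(n\ge10^6\) and every randomized online algorithm, there is a
fixed input with at most \(10^7n\) goods on which
\[
 \Prb\bigl(\rho_{\mathrm{PROP1}}\le1-10^{-7}/n\bigr)\ge10^{-8}.
\]
\end{theorem}

\begin{proof}
Put \(\theta=10^{-6}\), \(K=2/\theta\), \(H=Kn/\theta\), and
\(\ell=n-\lceil\theta n\rceil\). Then \(1-2\theta\le\ell/n\le1-\theta\).
Agents \(2,\dots,n\) value every good at one, so we specify only the values
of agent~1. For \(j\in[K]\), \emph{stage} \(j\) consists of \(\ell\) goods of
value \(H^j\). Consider the following inputs.
\begin{itemize}
\item \(I_0\) consists of stages \(1,\dots,K\), padded to length
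\((K-2)n+1\) with goods of value zero.
\item For \(j\in[K]\), the input \(I_j\) consists of stages \(1,\dots,j\) and
then four \emph{batches}, padded to length \((j+1)n+1\) with goods of value
zero. Batch \(h\in[4]\) has \(\lfloor n/4\rfloor\) goods of value
\(20^{h-4}H^j\).
\item For \(j\in[K]\) and \(h\in[4]\), the input \(I_{jh}\) is the prefix of
\(I_j\) that ends with batch \(h\).
\end{itemize}
There are \(5K+1\le10^8\) inputs, each with at most \(10^7n\) goods. Suppose
that a deterministic online rule achieves
\(\rho_{\mathrm{PROP1}}>1-10^{-7}/n\) on all of them.

\emph{The cap.}
On an input of the family with \(sn+1\) goods, agent~1 receives at most
\(s+1\) goods. Otherwise the other agents share fewer than \(s(n-1)\) goods,
and one of them has at most \(s-1\). Her PROP1 factor is at most
\(s/(s+1/n)=1-1/(sn+1)\le1-10^{-7}/n\).

\emph{A skipped stage and a skipped batch.}
On \(I_0\), agent~1 receives at most \(K-1\) goods. Let \(j\) be the first
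stage in which she receives none. The rule treats stages \(1,\dots,j\)
identically on \(I_j\). On that input, she receives at most \(j+2\) goods, of
which at least \(j-1\) come from earlier stages. So she receives at most
three goods from the batches, and none from some batch \(h\).

Now consider the prefix \(I_{jh}\), and measure her values in units of
\(H^j\). The stages before \(j\) have total value at most \(Kn/H=\theta\).
Each good in a batch before \(h\) has value at most \(20^{h-5}\). Since
\(\lfloor n/4\rfloor\ge n/5\),
\[
 U_1+b_1\le\theta+3\cdot20^{h-5}+1\le2,\qquad
 \frac{V_1}n\ge1-2\theta+4\cdot20^{h-5}.
\]
Thus \(V_1/n-(U_1+b_1)\ge20^{-4}-3\theta>3\theta\). Her factor is at most
\(2/(2+3\theta)\le1-\theta\), a contradiction.

So every deterministic rule has \(\rho_{\mathrm{PROP1}}\le1-10^{-7}/n\) on at
least one input of the family. Apply this to each value of the randomness of
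the given algorithm. The probabilities of this event, summed over the family,
are at least one, and hence one of them is at least \(10^{-8}\).
\end{proof}

\begin{corollary}[The optimal expected factor]\label{cor:lower}
For all sufficiently large \(n\),
\[
 1-n^{-1/300}\le\sup_{\mathcal A}R^{\mathcal A}_{\mathrm{PROP1}}(n)
 \le1-\frac{10^{-15}}n,
\]
where the supremum is over all randomized online algorithms.
\end{corollary}

\begin{proof}
The lower bound is Corollary~\ref{cor:main}(a). The upper bound follows from
Theorem~\ref{thm:lower} and \(\rho_{\mathrm{PROP1}}\le1\).
\end{proof}

\section{Conclusion}

Against a non-adaptive adversary, the optimal PROP1 factor tends to one as
the number of agents grows, both with high probability and in expectation.
For large \(n\) and at most \(\exp(n^{1/300})\) goods, one outside good and a
vanishing fraction of a second give every agent her full share with high
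probability, whereas one good alone does not.

Three questions remain open. On longer inputs, our bound loses a
\(\delta_n\) fraction of the share, and we do not know whether exact PROP2 is
achievable with high probability for unrestricted \(m\). The optimal loss in
the expected PROP1 factor lies between \(\Omega(1/n)\) and \(n^{-1/300}\),
and its exponent is undetermined. Finally, \(\QP\) computes quantiles of
distributions that may have exponentially large support, and it would be
useful to obtain the same guarantees in polynomial time.

\end{document}
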